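\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite,amssymb,amsmath,amsthm}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\cA{{\mathcal A}}\def\cD{{\mathcal D}}\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}\def\cR{{\mathcal R}}\def\cU{{\mathcal U}}
\def\meff{m_{\mathrm{eff}}}
\def\dif{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\textbf{Sharp depth dependence for fitting a submanifold with stable flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the number $m$ of flows affects generalization in the encoder-decoder model of Hanson and Raginsky. For contracting vector fields, $n$ samples, and encoders of covering dimension $p$, their bound on the Rademacher complexity has order $m^{3/2}/\sqrt n$. We show that the correct order, up to logarithmic factors, is $\sqrt{\meff/n}$, where the \emph{effective depth} $\meff$ depends on the vector fields only through their contraction rate. The worst-case exponent of $m$ is then exactly $p/(2p+2)$. For affine or polynomial encoders we obtain the exact order $\sqrt{(\log m)/n}$, although the number of free parameters is proportional to $m$. We also show that Hurwitz stability cannot replace contraction. For affine vector fields on $\Reals^d$ whose matrices have norm at most one, the sample complexity is logarithmic in $m$ if the stability margin exceeds $\tan\frac{(d-1)\pi}{4d}$, and at least exponential in $m$ if the margin is below this value.
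\end{abstract}

\section{Introduction}

The problem of \textit{fitting a submanifold by flows}, posed by Hanson and Raginsky \cite{HR22}, is to reconstruct a random point $x\in\Reals^d$ by a map of the form
\begin{equation}\label{eq:G}
G(x)=e^{a_m(x)f_m}\circ\dots\circ e^{a_1(x)f_1}\xi .
\end{equation}
The encoders $a_j$, the vector fields $f_j$, and the initial point $\xi$ are learned from $n$ samples. By Sussmann's orbit theorem \cite{Sus73}, all reconstructions lie on one immersed submanifold. We ask how the number of samples must grow with the depth $m$.

The most favorable estimate in \cite{HR22} is that of its Example~1, which concerns nonnegative times and contracting vector fields. There the Rademacher complexity is bounded by a multiple of $m^{3/2}/\sqrt n$. A closer evaluation of the same entropy integral gives $\sqrt{(m\log m)/n}$, but covering each layer separately cannot give less than $\sqrt{m/n}$. Example~2 of \cite{HR22} states that exponential growth in $m$ is also avoided by affine vector fields with uniformly Hurwitz matrices. We know of no earlier lower bounds for this model.

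Later work treats related models. For neural ODEs, Marion \cite{Mar23} obtains depth-independent bounds when the weights vary slowly over a fixed time horizon. The Chen--Fliess bounds of \cite{HR24} allow measurable weights, but in the examples given there they grow exponentially, or diverge, as the horizon increases. For stable state-space models there are bounds independent of the sequence length \cite{RPD24,HBCS25}, and there is an exponential lower bound in the unstable case \cite{HBCS25}. These upper bounds use parameters shared by all time steps and a fixed amount of decay per step. In \eqref{eq:G}, the horizon grows with $m$, every layer has its own parameters, and a layer does not contract at all at a zero of its encoder.

In this work, we establish three results:
\begin{enumerate}
\item For contracting vector fields, $m$ can be replaced by an effective depth $\meff$ of the encoder family. Upper and lower bounds match up to logarithms for each parametric family of encoders with $\meff\ge26$. The exponent $3/2$ improves to $p/(2p+2)$ and no further.
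\item If the encoders span a finite-dimensional space, the Rademacher complexity is $O(\sqrt{(\log m)/n})$. Affine encoders attain this order.
\item The statement about Hurwitz matrices holds above an explicit stability margin and fails below it. Below it, every learning rule with values in the model class needs exponentially many samples.
\end{enumerate}

The idea behind the upper bounds is that a layer matters at $x$ only if the later layers run for a short total time at $x$. The effective depth measures how often this can happen. It is a sum of the type studied in connection with the eluder dimension of Russo and Van Roy \cite{RVR13} and its $\ell^1$ variant \cite{LCSJ22}; the use of such sums to control importance sampling appears in \cite{WSY20}. We also borrow Maurey's sampling argument \cite{Pis81}, its stratified form due to Makovoz \cite{Mak96}, and a volume argument of the kind used in online row sampling \cite{CMP16}.

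Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:results} presents the theorems with examples. The proofs occupy Sections~\ref{sec:proof12} and~\ref{sec:proof3}. Section~\ref{sec:concl} lists what remains open.

\section{Model description and problem statement}\label{sec:model}

\subsection{The encoder-decoder architecture}

Fix a compact set $K\subset\Reals^d$, a family $\cA$ of continuous functions $K\to[0,T]$, and a family $\cF$ of complete vector fields on $\Reals^d$. The time-$t$ flow of $f$ is written $e^{tf}$. Let $\cG_m$ consist of all maps \eqref{eq:G} with $a_j\in\cA$, $f_j\in\cF$, and $\xi\in K$. We treat $m$ as a free parameter and do not require $m<d$.

We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the spectral norm, $e_1,\dots,e_d$ for the standard basis, and $x^{(i)}$ for the coordinates of $x$. Covering numbers are denoted by $\cN$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The constants in $\asymp$ and $O(\cdot)$ may depend on anything except $m$ and $n$.

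\subsection{The learning problem and the minimax excess risk}

Let $S=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a probability measure $\mu$ on $K$. The risk of $G$ is $L_\mu(G):=\Ex_\mu|X-G(X)|$, and $L^*_\mu$ is its infimum over $\cG_m$. With independent uniform signs $\varepsilon_i$, the empirical Rademacher complexity is
\[
\cR_n(\cG_m):=\Ex\Big[\sup_{G\in\cG_m}\frac1n\sum_{i=1}^n\varepsilon_i|X_i-G(X_i)|\,\Big|\,S\Big].
\]
We keep $K$ fixed, let $\mu$ range over all probability measures on $K$, and define
\begin{align*}
\cR^*_n(m)&:=\sup_\mu\Ex\,\cR_n(\cG_m),\\
\cE_n(m)&:=\inf_{\widehat G}\sup_\mu\Ex\big[L_\mu(\widehat G)-L^*_\mu\big].
\end{align*}
The infimum is over all learning rules, possibly randomized, with values in $\cG_m$. Symmetrization, applied to approximate empirical risk minimizers, gives the standard bound
\begin{equation}\label{eq:sym}
\cE_n(m)\le2\cR^*_n(m).
\end{equation}

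\section{Main results and examples}\label{sec:results}

The first two theorems use the hypotheses of \cite[Example~1]{HR22} in the following form.

\begin{assumption}\label{as:contr}
There is a compact convex set $\tilde K\supseteq K$ of diameter $D>0$ that is forward invariant under every $f\in\cF$. On $\tilde K$, every $f\in\cF$ is bounded by $L_0$ and is $L$-Lipschitz. For some $\lambda>0$ and all $f\in\cF$,
\[
|e^{tf}z-e^{tf}z'|\le e^{-\lambda t}|z-z'|,\quad z,z'\in\tilde K,\ t\ge0.
\]
\end{assumption}

\begin{assumption}\label{as:cover}
There are integers $p,q\ge1$ and constants $C_\cA,C_\cF$ such that, for all $\delta>0$,
\begin{align*}
\cN(\cA,\|\cdot\|_{C^0(K)},\delta)&\le(1+C_\cA/\delta)^p,\\
\cN(\cF,\|\cdot\|_{C^0(\tilde K)},\delta)&\le(1+C_\cF/\delta)^q.
\end{align*}
\end{assumption}

\begin{remark}
We work on $\tilde K$ because a field that contracts at rate $\lambda$ on all of $\Reals^d$ is unbounded. For such a field, every ball about the origin of radius at least $|f(0)|/\lambda$ is forward invariant.
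\end{remark}

We need two more pieces of notation:
\begin{itemize}
\item the dimensionless constants are collected in
\[
\Lambda:=\max\Big\{2,\frac L\lambda,\frac{L_0}{\lambda D},\frac{C_\cF}{\lambda D},\lambda T,\lambda C_\cA\Big\};
\]
\item a sequence $(a_j,x_j)_{j=1}^k$ in $\cA\times K$ is \textit{admissible} if $k\le m$ and $\lambda\sum_{i>j}a_i(x_j)\le1$ for every $j$, and the \textit{effective depth} is
\[
\meff:=\sup\Big\{\lambda\sum_{j}a_j(x_j):(a_j,x_j)_j\text{ admissible}\Big\}.
\]
\end{itemize}
Thus each layer is credited with its running time at a point where the later layers do not erase its effect. Subsequences of admissible sequences are admissible.

\begin{theorem}\label{thm:eff}
(a) Under Assumptions~\ref{as:contr} and~\ref{as:cover}, for every sample,
\begin{multline*}
\cR_n(\cG_m)\lesssim D\sqrt{\frac dn}\\
+D\Lambda\sqrt{\frac{(p+q)(1+\meff)}{n}}\,\log^2(\Lambda mn).
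\end{multline*}
(b) Suppose that $0\in K$ and that $\cF$ contains the fields
\begin{equation}\label{eq:sinks}
z\mapsto\lambda(u-z),\qquad|u|\le R.
\end{equation}
Then, for every family $\cA$ with $\meff\ge26$,
\[
\cR^*_n(m)\gtrsim R\min\Big\{1,\sqrt{\frac{\meff}{(1+\lambda T)n}}\Big\}.
\]
\end{theorem}

The fields \eqref{eq:sinks} satisfy both assumptions with $q=d$, so the two parts can be applied to the same class. The logarithms in (a) matter most when $\meff$ is itself logarithmic. For linear families of encoders we can remove them.

\begin{theorem}\label{thm:lin}
Suppose that Assumptions~\ref{as:contr} and~\ref{as:cover} hold and that the span of $\cA$ has dimension at most $p$. Then, for every sample,
\[
\cR_n(\cG_m)\lesssim\frac D{\sqrt n}\Big(\sqrt d+\Lambda^{3/2}p^4(p+q)^3\sqrt{\log(2m)}\Big).
\]
\end{theorem}

In the first two examples we take $\lambda=1$, $K=[0,1]^d$, and any $\cF$ that satisfies the assumptions and contains \eqref{eq:sinks} for some $R>0$.

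\begin{example}[The worst case]\label{ex:worst}
Fix an admissible sequence and $t>0$, and cover $\cA$ by balls of radius $t/4$. If $a_j(x_j)\ge t$, then every later $a_i$ in the same ball has $a_i(x_j)\ge t/2$. So each ball accounts for at most $1+2/t$ indices with $a_j(x_j)\ge t$. Integrating in $t$, Assumption~\ref{as:cover} gives
\begin{align*}
\meff&\le\int_0^T\min\Big\{m,\Big(1+\frac2t\Big)\Big(1+\frac{4C_\cA}t\Big)^p\Big\}\dif t\\
&=O\big(m^{p/(p+1)}\big).
\end{align*}
This order is attained. Let $\psi:\Reals\to[0,1]$ be smooth and vanish outside $(-1,1)$, with $\psi(0)=1$. Let $\cA$ consist of the functions
\[
x\mapsto2^{-l}\psi(2^{lp}x^{(1)}-i),\qquad l\ge0,\quad1\le i\le2^{lp}.
\]
Its covering numbers are at most $1+2\delta^{-p}$. List each function of level $l$ exactly $2^l$ times, paired with a point where it is largest. This sequence is admissible if $2^{l(p+1)}\le m$, and it shows that $\meff\ge2^{lp}$.

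By Theorem~\ref{thm:eff}, the best bound available under Assumptions~\ref{as:contr} and~\ref{as:cover} is therefore $m^{p/(2p+2)}/\sqrt n$, up to logarithms.
\end{example}

\begin{example}[Polynomial encoders]\label{ex:poly}
Suppose that the range of some $a\in\cA$ contains an interval $[0,t_0]$. Take $a_j=a$ for all $j$, and choose $x_j$ with $a(x_j)=\min\{t_0,1/(m-j+1)\}$. This sequence is admissible, so
\begin{equation}\label{eq:harm}
\meff\ge\sum_{l=1}^m\min\{t_0,1/l\}.
\end{equation}
In particular, let $\cA$ consist of the polynomials of degree at most $k$, $k\ge1$, that map $K$ into $[0,T]$. Theorems~\ref{thm:eff}(b) and~\ref{thm:lin} and the trivial bound $\cR_n\le D$ give, for large $m$ and all $n$,
\[
\cR^*_n(m)\asymp\min\big\{1,\sqrt{(\log m)/n}\big\}.
\]
\end{example}

\begin{example}[Hurwitz vector fields]\label{ex:hurwitz}
Let $d\ge2$ and $0<\alpha\le1$. Let $\cH_\alpha$ be the compact set of real $d\times d$ matrices with $\|A\|\le1$ whose eigenvalues have real part at most $-\alpha$. Take
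\[
\cF=\{z\mapsto Az+u:A\in\cH_\alpha,\ |u|\le1\}.
\]
Let $K=[0,1]^d$, and let $\cA$ consist of the affine functions $K\to[0,T]$ that do not depend on $x^{(d)}$, so that encoding reduces the dimension. Set
\[
\alpha_d:=\tan\frac{(d-1)\pi}{4d},\qquad\kappa:=\max_{A\in\cH_\alpha,\,t\in[0,T]}\|e^{tA}\|.
\]
\end{example}

\begin{theorem}\label{thm:hurwitz}
In Example~\ref{ex:hurwitz}, there are constants $c,m_0>0$, depending only on $d,\alpha,T$, such that the following hold.

(a) If $\alpha>\alpha_d$, then, for $m\ge m_0$ and all $n$,
\[
\cE_n(m)\asymp\cR^*_n(m)\asymp\min\big\{1,\sqrt{(\log m)/n}\big\}.
\]

(b) If $\alpha<\alpha_d$, then $\kappa>1$ and $\cR^*_n(m)\gtrsim\kappa^m/\sqrt n$ for all $m,n$. Moreover, $\cE_n(m)\ge1/10$ whenever $m\ge m_0$ and $n\le c\kappa^m/m^4$.
\end{theorem}

Here $\alpha_2=\sqrt2-1$ and $\alpha_d\to1$ as $d\to\infty$. So the statement about Hurwitz matrices in \cite[Example~2]{HR22} fails for every margin $\alpha<1$ once $d$ is large. It is classical that switching among Hurwitz matrices can destroy stability \cite{Lib03}. Theorem~\ref{thm:hurwitz} locates the margin at which this begins and shows that no choice of learning rule avoids the statistical cost.

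\section{Proof of Theorems~\ref{thm:eff} and~\ref{thm:lin}}\label{sec:proof12}

Rescaling time, we assume $\lambda=1$. For the upper bounds we also rescale space so that $D=1$. Then $L,L_0,T,C_\cA,C_\cF\le\Lambda$. Put $\|G\|_S^2:=\frac1n\sum_i|G(X_i)|^2$. The loss takes values in $[0,1]$ and is $1$-Lipschitz in $G(x)$, so Dudley's bound \cite[Lemma~A.5]{BFT17} takes the following form.

\begin{lemma}\label{lem:dudley}
Let $C\ge1$ be an absolute constant. Suppose that, for each $\delta\in(0,1)$, $\cG_m$ is covered by $e^{H(\delta)}$ balls of $\|\cdot\|_S$-radius $C\delta$ with arbitrary centers. Then, for every $\delta_0\in[0,1]$,
\[
\cR_n(\cG_m)\lesssim\delta_0+\frac1{\sqrt n}\int_{\delta_0}^1\sqrt{H(\delta)}\dif\delta.
\]
\end{lemma}

Fix $\delta\in(0,1)$ and set
\[
r:=2+\log(1/\delta),\qquad Q:=p+q.
\]
Moving $\xi$ to a $\delta$-net of $K$ changes $G$ by at most $\delta$ and contributes $d\log(3/\delta)$ to $H(\delta)$. This produces the term $\sqrt{d/n}$ in both theorems. In the covering arguments we may therefore keep $\xi$ fixed.

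The centers of our covers will be Euler schemes. Let $\Theta$ be a family of functions from a set $Y$ to $[-1,1]$. Equip
\[
\cD:=\{(y,z)\mapsto\theta(y)f(z):\theta\in\Theta,\ f\in\cF\}
\]
with the supremum norm on $Y\times\tilde K$. Fix $\ell\ge1$, integers $J\ge\ell$ and $M\ge1$, and a minimal $(\delta/\ell)$-net $\widehat\cD$ of $\cD$. Put $h:=\ell/J$. A \textit{scheme} is an array $(\widehat g_{il})\in\widehat\cD^{J\times M}$. Its output at $y$ is $\widehat z_J$, where $\widehat z_0=\xi$,
\[
\widehat z_i=\Pi\Big(\widehat z_{i-1}+\frac hM\sum_{l=1}^M\widehat g_{il}(y,\widehat z_{i-1})\Big),
\]
and $\Pi$ is the nearest-point projection onto $\tilde K$.

Now let $g_t=\theta_tf_t$, $t\in[0,\ell]$, be a piecewise constant path in $\cD$, and consider
\begin{equation}\label{eq:ode}
\dot z=\theta_t(y)f_t(z),\qquad z(0)=\xi.
\end{equation}
Partition each interval $I_i=((i-1)h,ih]$ into $M$ sets of equal measure, called \textit{strata}. Draw independent uniform points $t_{il}$, one from each stratum. Taking $\widehat g_{il}$ to be a net point nearest to $g_{t_{il}}$ defines a random scheme. The next lemma, proved in Section~\ref{ssec:lemmas}, bounds its error. For a random vector $V$ we write $\operatorname{Var}V=\Ex|V-\Ex V|^2$.

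\begin{lemma}\label{lem:euler}
Fix $y$ such that $\theta_t(y)\ge0$ for all $t$. Define
\begin{gather*}
\tau_i:=\int_{I_i}\theta_t(y)\dif t,\qquad\omega_i:=\exp\Big(-\sum_{j>i}\tau_j\Big),\\
v_i:=\sup_{z\in\tilde K}\operatorname{Var}\Big(\frac hM\sum_{l=1}^Mg_{t_{il}}(y,z)\Big).
\end{gather*}
Then $\sum_i\omega_i\tau_i\le2$, and the random scheme satisfies
\[
\big(\Ex|\widehat z_J-z(\ell)|^2\big)^{1/2}\le\Lambda^2h+\delta+\Big(\sum_i\omega_i^2v_i\Big)^{1/2}.
\]
\end{lemma}

\subsection{Covering number bounds: general encoders}

\begin{proposition}\label{prop:general}
For fixed $\xi$, the hypothesis of Lemma~\ref{lem:dudley} holds with
\[
H(\delta)\lesssim\Lambda^2Q(1+\meff)\,\delta^{-2}\log^2(\Lambda m/\delta).
\]
\end{proposition}

\begin{proof}
Fix $G$ as in \eqref{eq:G} and put
\[
\sigma_j:=\max\Big\{a_j(x):x\in K,\ \sum_{i>j}a_i(x)\le r\Big\},
\]
with $\sigma_j=0$ if the set is empty. We claim that
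\begin{equation}\label{eq:sens}
\sum_j\sigma_j\le4r\,\meff.
\end{equation}
For each $j$ with $\sigma_j>0$, let $x_j$ be a maximizer, and select $j$ independently with probability $1/(2r)$. Retain a selected $j$ if the sum of $a_i(x_j)$ over the selected $i>j$ is at most $1$. That sum has mean at most $1/2$ and does not depend on whether $j$ is selected. Hence $j$ is retained with probability at least $1/(4r)$. The retained pairs form an admissible sequence, and taking expectations gives \eqref{eq:sens}.

Let $\bar\sigma_j$ be the least positive multiple of $1/m$ with $\bar\sigma_j\ge\sigma_j$. Then
\[
\sum_j\bar\sigma_j\le\ell:=4r\,\meff+1.
\]
Replace every $a_j$ by $\min\{a_j,\bar\sigma_j\}$. If $j$ is the last layer whose time at $x$ is changed, then $\sum_{i>j}a_i(x)>r$. The old and new states after layer $j$ both lie in $\tilde K$, so $G(x)$ changes by at most $e^{-r}\le\delta$.

The modified map is the endpoint of \eqref{eq:ode} with $Y=K$. Layer $j$ occupies an interval of length $\bar\sigma_j$, on which $\theta_t=\min\{a_j/\bar\sigma_j,1\}$, and $\theta_t=0$ on the rest of $[0,\ell]$. Accordingly, let $\Theta$ consist of $0$ and the functions $\min\{ma/k,1\}$ with $a\in\cA$ and $k=1,\dots,\lceil mT\rceil$. This family does not depend on $G$. Each map $a\mapsto\min\{ma/k,1\}$ is $m$-Lipschitz, and $\ell\le4r\Lambda m+1$. Assumption~\ref{as:cover} therefore gives $\log|\widehat\cD|\lesssim Q\log(\Lambda m/\delta)$.

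Take $M=1$ and $J=\lceil\Lambda^2\ell/\delta^2\rceil$, so that $\Lambda^2h\le\delta^2$. Since $\theta_t^2\le\theta_t$, we have $v_i\le\Lambda^2h\tau_i$. By Lemma~\ref{lem:euler}, the root mean square error at each $x$ is at most $\delta^2+\delta+\sqrt2\delta\le4\delta$. Averaging the squared error over the sample, we find a scheme within $5\delta$ of $G$ in $\|\cdot\|_S$. There are $|\widehat\cD|^J$ schemes, which gives the bound.
\end{proof}

Theorem~\ref{thm:eff}(a) follows from Lemma~\ref{lem:dudley} with $\delta_0=n^{-1/2}$.

\subsection{Covering number bounds: linear families of encoders}

Two losses in Proposition~\ref{prop:general} must be removed: each sampled layer costs $\log m$ bits, and $\sqrt{H(\delta)}$ is not integrable at zero. We remove the first by changing coordinates incrementally and the second by stratification.

\begin{proposition}\label{prop:linear}
In the setting of Theorem~\ref{thm:lin}, for fixed $\xi$, the hypothesis of Lemma~\ref{lem:dudley} holds with
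\[
H(\delta)\lesssim\Lambda^3p^8Q\log(2m)\,r^3\delta^{-2+2/(Q+4)}.
\]
\end{proposition}

\begin{proof}
The proof does not use the covering bound on $\cA$, and the claimed estimate increases with $p$. So we may assume that the span of $\cA$ has dimension exactly $p$, the case $\cA=\{0\}$ being trivial. Choose a basis from the closure of $\cA$ with the largest absolute determinant. By Cramer's rule, every $a\in\cA$ has coefficients in $[-1,1]$ in this basis. Dividing the basis by $T\sqrt p$, we obtain a fixed map $\phi:K\to\Reals^p$ with $|\phi|\le1$ such that every encoder has the form $\langle w,\phi(\cdot)\rangle$ with $|w|\le\Lambda p$.

Fix $G$, and let $w(t)$ be the coefficient vector of $a_j$ for $t\in(j-1,j]$. Then $G(x)=z(m)$, where
\begin{equation}\label{eq:long}
\dot z=\langle w(t),\phi(x)\rangle f_{\lceil t\rceil}(z),\qquad z(0)=\xi.
\end{equation}
For $s\in[0,m]$, define a norm on $\Reals^p$ by
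\begin{equation}\label{eq:norms}
\|v\|_s:=|v|+\int_s^m|\langle w(t),v\rangle|\dif t.
\end{equation}
Lemma~\ref{lem:epochs} in Section~\ref{ssec:lemmas} supplies times $m=s_0>\dots>s_N=0$ and invertible matrices $W_0=I,W_1,\dots,W_N$ such that
\begin{equation}\label{eq:epochs}
\begin{gathered}
N\lesssim p\log(\Lambda pm),\qquad\|v\|_{s_{k+1}}\le4p\|v\|_{s_k},\\
|W_kv|\le\|v\|_{s_k}\le3\sqrt p\,|W_kv|.
\end{gathered}
\end{equation}
Moreover, each $W_{k+1}W_k^{-1}$ lies in a set $\cU$ that depends only on $p$, with $\log|\cU|\lesssim p^2\log(2p)$.

\textit{Discarding the early layers.} Let $k(x)$ be the least $k\ge1$ with $|W_k\phi(x)|\ge r$, or $N$ if there is none. For $k=k(x)$ we have $|W_{k-1}\phi(x)|<r$, so \eqref{eq:epochs} gives
\[
|W_k\phi(x)|\le\rho:=12p^{3/2}r.
\]
If $k<N$, then, because the encoders are nonnegative,
\[
\int_{s_k}^m\langle w(t),\phi(x)\rangle\dif t=\|\phi(x)\|_{s_k}-|\phi(x)|\ge r-1.
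\]
Restarting \eqref{eq:long} from $\xi$ at time $s_k$ therefore changes $G(x)$ by at most $e^{1-r}\le\delta$. If $k=N$, the restart changes nothing.

Put $y=W_k\phi(x)/\rho$ and $b(t)=\rho W_k^{-\top}w(t)$. Then $|y|\le1$, $\langle b(t),y\rangle=\langle w(t),\phi(x)\rangle\ge0$, and
\[
\int_{s_k}^m|b(t)|\dif t\le\rho\sum_{i=1}^p\|W_k^{-1}e_i\|_{s_k}\le\ell:=36p^3r.
\]
Use $\int|b|$ as the new time variable and pad with $\theta_t=0$. The restarted equation takes the form \eqref{eq:ode}, where $Y$ is the unit ball of $\Reals^p$ and $\Theta$ consists of the linear forms of norm at most $1$. The path $g_t$ depends on $G$ and $k$, but not otherwise on $x$. Neither $\ell$ nor $\cD$ depends on $m$ or $G$.

\textit{Stratified sampling.} Covering $\Theta$ to accuracy $\eta/2$ and $\cF$ to accuracy $\Lambda\eta/2$ shows that $\cD$ is covered by at most $(5/\eta)^Q$ balls of radius $\Lambda\eta$ when $\eta\le1$. This remains true for $1<\eta\le5$, when one ball suffices. Take
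\[
J=\lceil\Lambda^2\ell^2/\delta\rceil,\qquad M=\lceil\delta^{-(Q+2)/(Q+4)}\rceil,
\]
and $\eta=5M^{-1/(Q+2)}$. Then $\cD$ splits into $P\le M^{Q/(Q+2)}$ cells of diameter at most $2\Lambda\eta$.

Sort the points $t\in I_i$ according to the cell containing $g_t$, and cut the sorted interval into $M$ strata of equal measure. At most $P$ strata involve more than one cell. By independence,
\[
v_i\le\frac{\Lambda^2h^2}{M^2}(4M\eta^2+P)\le101\Lambda^2h^2M^{-\frac{Q+4}{Q+2}}.
\]
Since $J\Lambda^2h^2\le\delta$, we get $\sum_iv_i\le101\delta^2$. Also $\Lambda^2h\le\delta$. By Lemma~\ref{lem:euler} and averaging, for each $k$ some scheme approximates the restarted solution with root mean square error at most $13\delta$ over the sample points with $k(X_i)=k$.

\textit{Counting.} Approximate $G(x)$ by the output of scheme number $k(x)$ at $W_{k(x)}\phi(x)/\rho$. This map is within $14\delta$ of $G$ in $\|\cdot\|_S$. It is determined by $N$, by $N$ elements of $\cU$, and by $N$ schemes. Hence
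\[
H(\delta)\lesssim p\log(\Lambda pm)\Big(p^2\log(2p)+JMQ\log\frac{5\Lambda\ell}\delta\Big).
\]
Here $JM\lesssim\Lambda^2p^6r^2\delta^{-2+2/(Q+4)}$ and $\log(5\Lambda\ell/\delta)\lesssim r\log(\Lambda p)$. The claim follows from $\log(\Lambda pm)\log(\Lambda p)\lesssim\Lambda p\log(2m)$.
\end{proof}

Theorem~\ref{thm:lin} follows from Lemma~\ref{lem:dudley} with $\delta_0=0$, because
\[
\int_0^1r^{3/2}\delta^{\frac1{Q+4}-1}\dif\delta=\int_0^\infty(2+t)^{3/2}e^{-\frac t{Q+4}}\dif t\lesssim Q^{5/2}.
\]

\subsection{The lower bound}

\begin{proposition}\label{prop:interp}
Under the hypotheses of Theorem~\ref{thm:eff}(b), with $\lambda=1$, there are $N\ge\meff/(320(3+T))$ points $x_1,\dots,x_N\in K$ with the following property: for all $z_1,\dots,z_N$ of norm at most $4R/5$, some $G\in\cG_m$ satisfies $G(x_i)=z_i$ for every $i$.
\end{proposition}

\begin{proof}
Take an admissible sequence whose values $t_j:=a_j(x_j)$ sum to at least $\meff-1$. Delete the terms with $t_j<12/m$. The remaining values sum to at least $\meff-13\ge\meff/2$. Put $n_j:=\lceil3/t_j\rceil\le\lceil m/4\rceil$, and select each $j$ independently with probability $1/(80n_j)$. Call a selected $j$ \textit{good} if
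\[
\sum_{i>j\text{ selected}}n_ia_i(x_j)\le\frac1{20},\qquad\sum_{i>j\text{ selected}}n_i\le\frac m2.
\]
These sums have means at most $1/80$ and $m/80$. By Markov's inequality, $j$ is good with probability at least $1/(160n_j)\ge t_j/(160(3+T))$. Some outcome therefore has at least the required number of good indices. Keep only these, and relabel them $1,\dots,N$ in order. Then $\sum_jn_j\le\lceil m/4\rceil+\lfloor m/2\rfloor\le m$.

Start from $\xi=0$, and fill the first $m-\sum_jn_j$ layers with the field $-z$, which fixes $0$. Then, for $j=1,\dots,N$, use $n_j$ layers with encoder $a_j$ and field $u_j-z$. Solving the linear equations gives $G(x_i)=\sum_jP_{ij}u_j$, where
\[
P_{ij}=\big(1-e^{-n_ja_j(x_i)}\big)\exp\Big(-\sum_{l>j}n_la_l(x_i)\Big).
\]
The entries of $P$ are nonnegative, and its row sums telescope to at most $1$. Also $P_{ii}\ge(1-e^{-3})e^{-1/20}>0.9$. So $I-P$ has absolute row sums at most $1/5$. By the Neumann series, $P^{-1}$ exists and has absolute row sums at most $5/4$. Take $u_j=\sum_i(P^{-1})_{ji}z_i$, which has norm at most $R$.
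\end{proof}

To prove Theorem~\ref{thm:eff}(b), let $\mu$ be uniform on these points, which are necessarily distinct. At each $x_i$, independently of the others, we can make the loss equal to $|x_i|$ or to $|x_i|+4R/5$. Hence
\[
\Ex\,\cR_n(\cG_m)\ge\frac{2R}{5n}\sum_{i=1}^N\Ex|V_i|,\qquad V_i:=\sum_{l:X_l=x_i}\varepsilon_l.
\]
With $s=n/N$, we have $\Ex V_i^2=s$ and $\Ex V_i^4\le s+3s^2$. H\"older's inequality gives $\Ex|V_i|\ge s/\sqrt{1+3s}$. Thus $\cR_n^*(m)\gtrsim R/\sqrt{1+3n/N}$, as required.

\subsection{Lemmas on sampled flows and increasing norms}\label{ssec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Since $0\le\tau_i\le h\le1$, we have $\tau_i\le2(1-e^{-\tau_i})$. Hence $\sum_i\omega_i\tau_i\le2\sum_i(\omega_i-\omega_{i-1})\le2$.

Let $\Phi_i$ be the solution map of \eqref{eq:ode} over $I_i$. It is a composition of forward flows of total duration $\tau_i$. So it preserves $\tilde K$ and is $e^{-\tau_i}$-Lipschitz there. The bounds $L,L_0\le\Lambda$ give, for $z\in\tilde K$,
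\[
\Big|\Phi_i(z)-z-\int_{I_i}g_t(y,z)\dif t\Big|\le\beta_i:=\tfrac12\Lambda^2\tau_i^2.
\]
Conditionally on the earlier draws, the vector
\[
\widehat z_{i-1}+\frac hM\sum_lg_{t_{il}}(y,\widehat z_{i-1})
\]
therefore has mean within $\beta_i$ of $\Phi_i(\widehat z_{i-1})$, and variance at most $v_i$. Passing to net points moves it by at most $\delta/J$. The projection $\Pi$ does not increase its distance from $z(ih)\in\tilde K$. So $\Delta_i:=(\Ex|\widehat z_i-z(ih)|^2)^{1/2}$ satisfies
\[
\Delta_i\le\big((e^{-\tau_i}\Delta_{i-1}+\beta_i)^2+v_i\big)^{1/2}+\delta/J.
\]
Multiply by $\omega_i$ and use $\omega_ie^{-\tau_i}=\omega_{i-1}$. Induction, with the inequality $\sqrt{(a+b)^2+v}\le a+\sqrt{b^2+v}$ for $a,b,v\ge0$, yields
\[
\Delta_J\le\sum_i\omega_i\beta_i+\delta+\Big(\sum_i\omega_i^2v_i\Big)^{1/2}.
\]
Finally, $\sum_i\omega_i\beta_i\le\frac12\Lambda^2h\sum_i\omega_i\tau_i\le\Lambda^2h$.
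\end{proof}

\begin{lemma}\label{lem:epochs}
There is a set $\cU$ of at most $(1+48p^2)^{p^2}$ matrices, depending only on $p$, with the following property. For any norms \eqref{eq:norms} with $|w(t)|\le\Lambda p$, there are times $m=s_0>\dots>s_N=0$ and invertible matrices with $W_0=I$ and $W_{k+1}\in\cU W_k$ that satisfy \eqref{eq:epochs}.
\end{lemma}

\begin{proof}
As long as $s_k>0$, let $s_{k+1}$ be the least $s\ge0$ with $\|\cdot\|_s\le4p\|\cdot\|_{s_k}$. By continuity, $s_{k+1}<s_k$. Let $B_k$ be the unit ball of $\|\cdot\|_{s_k}$, so that $B_{k+1}\subseteq B_k$.

If $s_{k+1}>0$, then some $v\in B_k$ has $\|v\|_{s_{k+1}}=4p$. The two sets $(1-\frac1{4p})B_{k+1}\pm\frac v{4p}$ are disjoint, and they lie in $B_k$ by convexity. Hence
\[
\operatorname{vol}B_k\ge2\big(1-\tfrac1{4p}\big)^p\operatorname{vol}B_{k+1}\ge\tfrac32\operatorname{vol}B_{k+1}.
\]
All the norms lie between $|\cdot|$ and $(1+\Lambda pm)|\cdot|$. So the process reaches $0$ after $N\lesssim p\log(\Lambda pm)$ steps.

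Fix a minimal $1/(2\sqrt p)$-net of $\{U:\|U\|\le12p^{3/2}\}$, and let $\cU$ be this net multiplied by $2/3$. The volumetric bound gives the stated cardinality. Suppose that $W_k$ has been constructed. The norm $y\mapsto\|W_k^{-1}y\|_{s_{k+1}}$ lies between $|y|$ and $12p^{3/2}|y|$. By John's ellipsoid theorem, some matrix $U$ satisfies
\[
|Uy|\le\|W_k^{-1}y\|_{s_{k+1}}\le\sqrt p\,|Uy|\quad\text{for all }y.
\]
Thus $\|U\|\le12p^{3/2}$ and $|Uy|\ge|y|/\sqrt p$. A nearest net point $U'$ then satisfies $\frac12|Uy|\le|U'y|\le\frac32|Uy|$. The matrix $W_{k+1}=\frac23U'W_k$ has the required properties.
\end{proof}

\section{Proof of Theorem~\ref{thm:hurwitz}}\label{sec:proof3}

The threshold comes from the following lemma, which is proved in Section~\ref{ssec:matrix}.

\begin{lemma}\label{lem:matrix}
If $\alpha>\alpha_d$, there is $\lambda>0$ such that $\langle Az,z\rangle\le-\lambda|z|^2$ for all $A\in\cH_\alpha$ and all $z$. If $\alpha<\alpha_d$, there are $A\in\cH_\alpha$ and $z$ with $\langle Az,z\rangle>0$.
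\end{lemma}

\subsection{Margins above the threshold}

By Lemma~\ref{lem:matrix}, Assumption~\ref{as:contr} holds on the ball of radius $\max\{\sqrt d,1/\lambda\}$ about the origin. Assumption~\ref{as:cover} holds with $p=d$ and $q=d^2+d$. Theorem~\ref{thm:lin} and $\cR_n\le D$ give the upper bound on $\cR^*_n(m)$. By \eqref{eq:sym}, it remains to bound $\cE_n(m)$ from below. We use Assouad's method.

The fields $u-z$ with $|u|\le1$ belong to $\cF$. Apply Proposition~\ref{prop:interp} and \eqref{eq:harm} to these fields, the segment $[0,e_1/2]$, and the single encoder $Tx^{(1)}$. For large $m$, we obtain $N\asymp\log m$ points $x_i$ on the segment at which any values of norm at most $4/5$ can be interpolated. Put $x_i^-=x_i$ and $x_i^+=x_i+e_d/2$. Both have norm less than $4/5$, and every $G\in\cG_m$ takes the same value at the two.

Let $\gamma=\frac13\min\{1,\sqrt{N/n}\}$. For $\sigma\in\{\pm1\}^N$, let $\mu_\sigma$ give mass $(1\pm\gamma\sigma_i)/(2N)$ to $x_i^\pm$. Define
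\[
b_i(G):=2\big(|G(x_i)-x_i^-|-|G(x_i)-x_i^+|\big)\in[-1,1].
\]
By the triangle inequality, $L_{\mu_\sigma}(G)\ge\frac14-\frac\gamma{4N}\sum_i\sigma_ib_i(G)$. The map that interpolates the heavier point of each pair has risk $(1-\gamma)/4$. Therefore
\[
L_{\mu_\sigma}(G)-L^*_{\mu_\sigma}\ge\frac\gamma{4N}\sum_i\big(1-\sigma_ib_i(G)\big).
\]
If $\sigma$ and $\sigma'$ differ in one coordinate, the relative entropy between the laws of the two samples is
\[
\frac{n\gamma}N\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}N\le\frac13.
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. For uniformly random $\sigma$, every rule thus has $\Ex[\sigma_ib_i(\widehat G)]\le1/2$. Hence $\cE_n(m)\ge\gamma/8$, which proves (a).

\subsection{Margins below the threshold}

In this subsection $C$ and $c'$ are positive constants that depend on $d,\alpha,T$. By Lemma~\ref{lem:matrix}, $\kappa>1$. Let $t_*$ be a time at which $\kappa$ is attained. The set $\cH_\alpha$ is invariant under orthogonal conjugation. So every vector $z'$ can be written as $e^{t_*A}z$ with $A\in\cH_\alpha$ and $|z|=|z'|/\kappa$. Iterating, for each $k$ we find $k$ linear layers, all with the constant encoder $t_*$, whose composition sends some unit vector $u_k$ to $\kappa^ke_d$.

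Take $k=m$ and conjugate all the layers so that the initial vector becomes $e_1\in K$. This shows that $\cG_m$ contains a constant map of norm $\kappa^m$. It also contains the zero map. Taking $\mu$ to be the point mass at $0$, we get
\[
\cR^*_n(m)\ge\frac{\kappa^m}{2n}\Ex\Big|\sum_i\varepsilon_i\Big|\gtrsim\frac{\kappa^m}{\sqrt n}.
\]

For the excess risk, start from $\xi=0$ with the encoder $Tx^{(1)}$ and the field $u_{m-1}-z$. Follow this layer by the $m-1$ layers constructed above. The result is
\[
G_*(x)=\big(1-e^{-Tx^{(1)}}\big)\kappa^{m-1}e_d.
\]
For large $m$ there is $s>0$ with $s\le C\kappa^{-m}\le1/20$ and $G_*(se_1)=e_d$. Let $\mu_0$ be uniform on $\{0,se_1+e_d\}$. Then $L^*_{\mu_0}\le L_{\mu_0}(G_*)\le1/40$. Let $\nu$ be uniform on the segment $[0,e_1]$. We claim that, for large $m$ and every $G\in\cG_m$,
\begin{equation}\label{eq:blowup}
L_{\mu_0}(G)\le1/4\quad\Longrightarrow\quad L_\nu(G)\ge c'\kappa^m/m^4.
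\end{equation}

Put $g(t)=\langle G(te_1),e_d\rangle$. The hypothesis of \eqref{eq:blowup} gives $|g(0)|+|1-g(s)|\le1/2$, so $g(s)-g(0)\ge1/2$. The function $g$ extends to an entire function. For complex $|t|\le2$, each time $a_j(te_1)=(1-t)a_j(0)+ta_j(e_1)$ has modulus at most $5T$. Each layer thus multiplies $1+|z|$ by at most $e^{5T}$, and $|g(t)|\le(1+\sqrt d)e^{5Tm}$. By Cauchy's estimates, a Taylor polynomial $P$ of degree $k\le Cm$ approximates $g$ within $1/8$ on $[0,1]$.

We now use A.~A. Markov's inequality $\|P'\|_\infty\le2k^2\|P\|_\infty$ on $[0,1]$ twice. First, $P(s)-P(0)\ge1/4$ implies $\|P\|_\infty\ge1/(8sk^2)$. Second, $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4k^2)$. Hence
\[
L_\nu(G)\ge\int_0^1|g(t)|\dif t\ge\frac1{64sk^4}-\frac18,
\]
which proves \eqref{eq:blowup}.

Consider any learning rule, run on a sample from $\mu_0$. If $L_{\mu_0}(\widehat G)>1/4$ with probability at least $1/2$, its expected excess risk is at least $1/8-1/40=1/10$. Otherwise, let $\mu_1=(1-\frac1{2n})\mu_0+\frac1{2n}\nu$. Since $\mu_1^{\otimes n}\ge\frac12\mu_0^{\otimes n}$, the event $L_{\mu_0}(\widehat G)\le1/4$ has probability at least $1/4$ under $\mu_1$. The zero map shows that $L^*_{\mu_1}\le2$. By \eqref{eq:blowup}, the expected excess risk under $\mu_1$ is at least
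\[
\frac{c'\kappa^m}{8nm^4}-2.
\]
This is at least $1$ when $n\le c'\kappa^m/(24m^4)$, which proves (b).

\subsection{The lemma on Hurwitz matrices}\label{ssec:matrix}

The extremal matrix below is a compression of the shift with a single eigenvalue. Such matrices and their numerical ranges are well studied \cite{GW03,Gaa10}, and the lemma is close in spirit to that theory. We give a direct proof.

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
First let $A$ be real with $\|A\|<1$ and eigenvalues $\zeta_k$. Put $B=I-A^\top A\succ0$, and let $h_k$ be the eigenvalues of $B^{-1/2}(A+A^\top)B^{-1/2}$. Take determinants in
\[
B+\mathrm i(A+A^\top)=(I+\mathrm iA^\top)(I+\mathrm iA).
\]
Since the spectrum of $A$ is invariant under complex conjugation, we obtain
\[
\det B\,\prod_k(1+\mathrm ih_k)=\prod_k\big(1-|\zeta_k|^2+2\mathrm i\operatorname{Re}\zeta_k\big).
\]
Every factor has positive real part. Comparing arguments gives
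\begin{equation}\label{eq:phase}
\sum_k\arctan h_k=\sum_k\arctan\frac{2\operatorname{Re}\zeta_k}{1-|\zeta_k|^2}
\end{equation}
modulo $2\pi$. Both sides vary continuously along $tA$, $t\in[0,1]$, and vanish at $t=0$. So \eqref{eq:phase} holds exactly.

If also $A\in\cH_{\alpha_d}$, each term on the right is at most $-2\arctan\alpha_d$, so the sum is at most $-(d-1)\pi/2$. Each term on the left exceeds $-\pi/2$. Therefore every $h_k$ is negative, and $A+A^\top\prec0$. For $\alpha>\alpha_d$ and $A\in\cH_\alpha$, apply this to $(\alpha_d/\alpha)A$. Compactness of $\cH_\alpha$ gives a uniform $\lambda>0$.

Now let $\alpha<\alpha_d$. Define $Z$ by $Ze_k=e_{k+1}$ for $k<d$ and $Ze_d=0$. The matrix
\[
A=(Z-\alpha I)(I-\alpha Z)^{-1}
\]
has $-\alpha$ as its only eigenvalue. For $z=y-\alpha Zy$ we have $Az=Zy-\alpha y$, and so
\begin{align*}
|z|^2-|Az|^2&=(1-\alpha^2)(|y|^2-|Zy|^2)\ge0,\\
\langle Az,z\rangle&=(1+\alpha^2)\langle Zy,y\rangle-\alpha(|y|^2+|Zy|^2).
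\end{align*}
The first line shows that $A\in\cH_\alpha$. The vector with coordinates $y^{(k)}=\sin\frac{k\pi}{2d}$ satisfies
\[
(Z+Z^\top)y=\cos\tfrac\pi{2d}\,(I+Z^\top Z)y,
\]
as one checks coordinatewise. For this $y$, the sign of $\langle Az,z\rangle$ is that of
\[
\cos\frac\pi{2d}-\frac{2\alpha}{1+\alpha^2}=\sin(2\arctan\alpha_d)-\sin(2\arctan\alpha),
\]
which is positive.
\end{proof}

\section{Conclusions}\label{sec:concl}

For contracting flows, the statistical cost of depth is set by the encoders. Localized encoders let different layers act on different parts of the data, and the sample complexity can grow like $m^{p/(p+1)}$. Encoders from a fixed finite-dimensional space cannot do this, and it grows only like $\log m$. A spectral margin below $\alpha_d$ gives no such protection.

Three questions remain. We have not closed the logarithmic gap in Theorem~\ref{thm:eff} for general encoders. The powers of $p$, $q$, and $\Lambda$ in Theorem~\ref{thm:lin} have not been optimized, and our sharpness statements concern only $m$ and $n$. Finally, we have not determined the minimax rate at the critical margin $\alpha=\alpha_d$.

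\end{document}
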